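\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hs}[1]{\|#1\|_{S_2}}
\newcommand{\dm}{\,d\mathfrak m}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dil}{dil}
\numberwithin{equation}{section}

\begin{document}
\title{Empirical projections of deformed random matrices\\ without a fourth moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $X=C+E$, where $C$ is an arbitrary real $M\times M$ matrix and $E$ has centered i.i.d.\ entries. Let $\hat\pi_r$ and $\pi_r$ project onto the $r$ leading left singular vectors of $X$ and $C$. Assuming only finite variance, we bound the expectation of $\hs{\hat\pi_rX}^2-\hs{\pi_rX}^2$ for every $C$ and every $r\le M/2$. For symmetric entry distributions the bound is sharp for each $C$, up to constant factors and multiplication of the noise by an absolute constant. It contains a non-universal term, built from weighted row and column norms of $E$, through which the singular vectors of $C$ enter. For tails of index $\alpha\in(2,4)$ we obtain a deterministic formula for the exact order. The main tool is a dimension-free, self-normalized operator inequality for sums of independent rank-one matrices. We prove it by estimating a nonbacktracking determinant on a fermionic Fock space.
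\end{abstract}

\section{Introduction}

Fix $C\in\R^{M\times M}$, $M\ge5$, with singular values $\lambda_1\ge\dots\ge\lambda_M$. We observe $X=C+E$, where the entries of $E$ are i.i.d., centered and of variance $\sigma^2\in(0,\infty)$. For $1\le r\le M/2$ let $\pi_r$ and $\hat\pi_r$ maximize $\hs{\tilde\pi C}$ and $\hs{\tilde\pi X}$, respectively, among orthogonal projections $\tilde\pi$ of rank $r$. Put
\begin{align}
Z:=\hs{\hat\pi_rX}^2-\hs{\pi_rX}^2 .
\end{align}
To decide whether rank $r$ suffices to describe $C$, one has to estimate $\lambda_1^2+\dots+\lambda_r^2$. The natural estimator is $\hs{\hat\pi_rX}^2-\sigma^2rM$, and its bias is $\E Z$.

Rohde (2012) studied $\E Z$ for Gaussian noise. Jurczak (2012) asked how far her results extend to other distributions and proved the following. Throughout, $\lesssim$ denotes an inequality up to an absolute constant, and $\sim$ means $\lesssim$ in both directions.

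\begin{theorem}[Jurczak (2012)]
If $\varsigma^4:=\E E_{11}^4<\infty$, then
\[
\E Z\lesssim rM\min\Bigg(\varsigma^2+\frac{\varsigma\lambda_1}{\sqrt M},\ \frac{\varsigma^2\lambda_1^2}{\lambda_r^2-\lambda_{r+1}^2},\ \frac{\varsigma^2\lambda_1^2}{\lambda_r^2}+\frac{\varsigma\lambda_1}{\lambda_r}\Big(\frac1{rM}\sum_{i=r+1}^{2r}\lambda_i^2\Big)^{1/2}\Bigg),
\]
where an expression with a vanishing denominator is read as $\infty$.
\end{theorem}

\noindent The proof reduces all randomness to the spectral norm of $E$ and applies a theorem of Lata\l a (2005). However, $\E Z$ is finite as soon as the variance is, and without a fourth moment only special cases are understood.

For $C=0$, Seginer (2000) showed that the spectral norm of $E$ is governed by the largest row or column norm, whatever the distribution. For heavy-tailed noise and deformations of bounded rank there are limit theorems, see Diaconu (2022) and Vianna (2026). The universality principle of Brailovskaya and van Handel (2024) allows an arbitrary $C$. Its error terms involve the largest entry of $E$ and powers of $\log M$, so they dominate when large entries matter. We know of no analogue of Seginer's theorem for a general deformation, even for $r=1$.

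This article provides one for all $r$. Put $\mu:=(\lambda_r^2+\lambda_{r+1}^2)/2$ and, for $t>0$,
\begin{align}
A_t:=(|CC^T-\mu|+t)^{-1/2},\qquad B_t:=(Id+C^TA_t^2C)^{1/2}.
\end{align}
The function $h(t):=\sigma^2\tr B_t^2$ is positive and non-increasing. Let $t_0$ be its fixed point and set
\begin{align}
\Gamma:=\sigma^2rM+\sum_{i\le r<j}\frac{\sigma^2\lambda_i^2}{\lambda_i^2-\lambda_j^2+t_0}.
\end{align}
This term is universal, since it depends only on $\sigma$ and the singular values. The second term involves weighted row and column norms of $E$:
\begin{align}\label{Vt}
V_t:=A_t\diag_i\Big(\sum_jE_{ij}^2(B_t^2)_{jj}\Big)A_t\ \oplus\ B_t\diag_j\Big(\sum_iE_{ij}^2(A_t^2)_{ii}\Big)B_t .
\end{align}
Write $N(Y,s)$ for the number of singular values of a matrix $Y$ that exceed $s$. With $g_k:=\lambda_{r+1-k}^2-\lambda_{r+k}^2$, define
\begin{align}
n(t):=\#\{1\le k\le r:g_k<t\},\qquad H(s):=\int_0^\infty\E\big[n(t)\wedge N(V_t,s)\big]\,dt .
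\end{align}
Informally, $n(t)$ counts the pairs of singular directions that can be exchanged at a cost below $t$. The number $N(V_t,s)$ counts the directions in which the noise can pay this cost. Our main result is the following.

\begin{theorem}[Two-sided bound under finite variance]\label{main}
There are absolute constants $0<s_1<s_2$ such that the following holds for every $C$ and every $r\le M/2$.
\begin{itemize}
\item[(i)] $\E Z\lesssim\Gamma+H(s_1)$.
\item[(ii)] Let $E_{11}$ be symmetrically distributed and $\delta:=\E|E_{11}|/\sigma$. Then $H(s_2)\lesssim\E Z+\Gamma$ and $\delta^2\Gamma\lesssim\E Z$. In particular,
\begin{align}\label{twosided}
\delta^2\big(\Gamma+H(s_2)\big)\lesssim\E Z\lesssim\Gamma+H(s_1).
\end{align}
\end{itemize}
\end{theorem}

\noindent Replacing $E$ by $KE$ turns $H(s)$ into $H(s/K^2)$. The passage from $s_1$ to $s_2$ therefore amounts to multiplying the noise by an absolute constant. For polynomial tails the two sides of \eqref{twosided} are of the same order (Corollary \ref{tails}). Without symmetry, (ii) holds with $\E Z$ replaced by $\sigma^2rM$ plus the sum of the biases at $C$ and $-C$.

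For $C=0$, the quantity $sH(s)$ is the expected sum of the $r$ largest squared row and column norms. At $r=1$ this gives the second-moment form of Seginer's bound. Under a fourth moment, $H$ is absorbed by $\Gamma$. In general it is not: Section 6 exhibits matrices with equal singular values whose biases differ by a power of the dimension.

The upper bound rests on an inequality of independent interest. Write $\dil(Y):=\big(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\big)$ and $\ip{Y}{Y'}:=\tr(Y^TY')$. Let $\|\cdot\|$ be the spectral norm and $\preceq$ the semidefinite order.

\begin{theorem}[Self-normalized operator inequality]\label{op}
Let $Y_1,\dots,Y_p$ be independent, symmetrically distributed, square integrable real matrices of rank at most one. Put
\[
S:=\sum_kY_k,\qquad V:=\sum_kY_kY_k^T\ \oplus\ \sum_kY_k^TY_k .
\]
With an independent copy $S'$ of $S$, let
\[
v_1:=\|\E SS^T\|,\qquad v_2:=\|\E S^TS\|,\qquad \kappa^2:=v_1v_2+\E\ip S{S'}^2 .
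\]
Then for every $s>0$
\begin{align}
\P\big(\dil(S)\not\preceq s\,Id+s^{-1}V\big)\lesssim\kappa^2/s^4 .
\end{align}
\end{theorem}

\noindent No logarithm of the dimension appears, and the summands need not be bounded. As an operator inequality it controls all singular values at once, which we need for $r>1$.

The proof builds on known ideas. Benaych-Georges, Bordenave and Knowles (2020) bounded norms of matrices with independent entries through the nonbacktracking matrix and the Ihara--Bass formula. Bordenave, Chafa\"i and Garc\'ia-Zelada (2022) controlled a spectral radius by the second moment of a characteristic polynomial. Closest to our argument, Mohanty and Rajaraman (2025) combined the two for Wigner matrices and regular graphs by counting subgraphs. Our summands point in arbitrary directions, so there is no underlying graph, and we replace counting by estimates for fermionic creation and annihilation operators. A related Hilbert--Schmidt estimate for such operators is due to Christiansen (2024). Fock spaces are also used for matrix concentration by Bandeira et al.\ (2026).

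Section 2 fixes notation. Section 3 compares $Z$ with singular value counts by deterministic arguments. Section 4 proves Theorem \ref{op} and a converse. Theorem \ref{main} is proved in Section 5 and applied to polynomial tails in Section 6.

\section{Preliminaries}

The Euclidean norm is $|\cdot|$. The symbols $\eps_k,\eps_{ij}$ denote independent fair signs, independent of everything else. We often use that
\begin{align}\label{count}
N(Y+Y',s+s')\le N(Y,s)+N(Y',s'),\qquad N(Y,s)\le\hs Y^2/s^2 .
\end{align}
For deterministic symmetric matrices $W_k$ and $U=\sum_kW_k^2$ we have
\begin{align}\label{four}
\E\Big(\sum_k\eps_kW_k\Big)^4\preceq3\|U\|\,U .
\end{align}
Indeed, the quadratic form of the left side at $f$ is at most
\[
|Uf|^2+\sum_{k,l}|W_lW_kf|^2+\sum_{k,l}|W_lW_kf|\,|W_kW_lf|,
\]
and each of the three terms is at most $\|U\|\ip f{Uf}$.

Fix a singular value decomposition $C=\sum_i\lambda_iu_i\tilde u_i^T$ with $\pi:=\pi_r=\sum_{i\le r}u_iu_i^T$, and let $\pi^\perp:=Id-\pi$. The matrix $D:=|CC^T-\mu|$ has eigenvalues $d_i:=|\lambda_i^2-\mu|$. Thus $d_i+d_j=\lambda_i^2-\lambda_j^2$ for $i\le r<j$. For symmetric $W$ put
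\[
W[i,j]:=u_i^TWu_j,\qquad W^d:=\pi W\pi+\pi^\perp W\pi^\perp,\qquad W^o:=W-W^d .
\]
If $W\succeq0$, then $W\preceq2W^d$. Define
\[
\Psi(W):=\max_{\tilde\pi}\ip{CC^T+W}{\tilde\pi-\pi}.
\]
The maximum runs over the rank-$r$ projections or, equivalently, over their convex hull $\{0\preceq\tilde\pi\preceq Id,\ \tr\tilde\pi=r\}$. Then
\[
Z=\Psi(L+Q),\qquad L:=EC^T+CE^T,\qquad Q:=EE^T .
\]
The function $\Psi$ is convex and non-negative, and it is unchanged by adding multiples of $Id$. Moreover $\Psi(0)=0$ and
\begin{align}\label{mono}
\Psi(W)\le\Psi(W')+\ip{W'-W}{\pi}\quad\text{if }W\preceq W'.
\end{align}
With $\Delta=\tilde\pi-\pi$, the maximized expression is $\ip W\Delta-\ell(\Delta)$, where $\ell(\Delta):=\ip{\mu-CC^T}{\Delta}$. If $\tilde\pi$ is a projection, then $\pi\Delta^2\pi=-\pi\Delta\pi$ and $\pi^\perp\Delta^2\pi^\perp=\pi^\perp\Delta\pi^\perp$. Hence, as in Rei\ss\ and Wahl (2020),
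\begin{align}\label{drift}
\ell(\Delta)=\ip D{\Delta^2},\qquad \tr\Delta^2=\ip{Id-2\pi}\Delta .
\end{align}
The variables $u_i^TE\tilde u_j$ are uncorrelated with variance $\sigma^2$. So the $L[i,j]$, $i\le r<j$, are uncorrelated with variances $\sigma^2(\lambda_i^2+\lambda_j^2)$.

Put $\gamma(t):=h(t)/t$ and note that
\[
h(t)=\sigma^2\sum_j\Big(1+\frac{\lambda_j^2}{d_j+t}\Big),\qquad \gamma(t)\le t_0/t\quad\text{for }t\ge t_0 .
\]
The following lemma shows that $\Gamma$ absorbs the error terms that will arise.

\begin{lemma}\label{absorb}
For $K\ge1$ we have $\int_0^{Kt_0}n\,dt\le Kt_0\,n(Kt_0)\le4K^2\Gamma$. Furthermore,
\[
\int_{t_0}^\infty n\gamma^2\,dt\le4\Gamma,\qquad\int_{t_0}^\infty\mathbf 1_{\{n\ge1\}}|h'|\,dt\le4\Gamma .
\]
\end{lemma}
\begin{proof}
Let $t\ge t_0$ and $i\le r<j$. If $i>r-n(t)$, then $d_i<t$ and
\[
\frac{\lambda_j^2}{d_j+t}\le\frac{2\lambda_i^2}{d_i+d_j+t_0}.
\]
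If $j\le r+n(t)$, the same bound holds for $\lambda_i^2/(d_i+t)$. Summation gives $n(t)h(t)\le4\Gamma$. The three claims follow, respectively, from $h(Kt_0)\ge t_0/K$, from $\gamma^2\le h\,t_0/t^2$, and from the monotonicity of $n$ and $h$.
\end{proof}

\section{Estimation of $\Psi$ by singular value counts}

In this section $W$ is a deterministic symmetric matrix. Let $\alpha_1\ge\alpha_2\ge\dots$ be the eigenvalues of $-W-D$ compressed to the range of $\pi$. Let $\beta_1\ge\beta_2\ge\dots$ be those of $W-D$ compressed to the range of $\pi^\perp$. The maximum defining $\Psi(W^d)$ is attained by exchanging the smallest eigenvalues of the first block of $CC^T+W^d$ for the largest of the second. Therefore
\begin{align}\label{block}
\Psi(W^d)=\sum_{k\le r}(\alpha_k+\beta_k)_+ .
\end{align}

\begin{lemma}\label{detup}
\begin{itemize}
\item[(i)] $\displaystyle\Psi(W^o)\le2\sum_{i\le r<j}\frac{W[i,j]^2}{d_i+d_j+t_0}+t_0\,n(t_0)$.
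\item[(ii)] Let $\nu$ be measurable and integer-valued. Suppose that for every $t>0$ the inequality $|\ip f{Wf}|\le\frac14\ip f{(D+t)f}$ holds on a subspace of codimension at most $\nu(t)$. Then $\Psi(W^d)\le\int_0^\infty n\wedge\nu\,dt$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For a projection $\tilde\pi=\pi+\Delta$,
\[
\ip{W^o}\Delta=2\sum_{i\le r<j}W[i,j]\Delta[i,j]\le2\sum_{i\le r<j}\frac{W[i,j]^2}{d_i+d_j+t_0}+\frac12\ip{D+t_0/2}{\Delta^2}.
\]
Subtract $\ell(\Delta)=\ip D{\Delta^2}$. By \eqref{drift} and \eqref{block},
\[
\ip{t_0/2-D}{\Delta^2}\le\Psi\big(\tfrac{t_0}2(Id-2\pi)\big)=\sum_{k\le r}(t_0-g_k)_+\le t_0\,n(t_0).
\]

(ii) Let $2k-1\le r$ and $\nu(t)<k$. Intersect the given subspace with the span of $u_{r+k},\dots,u_M$. The min-max principle gives $\beta_{2k-1}\le t/4-3d_{r+k}/4$. Likewise $\alpha_{2k-1}\le t/4-3d_{r+1-k}/4$. Hence $t\ge g_k+2(\alpha_{2k-1}+\beta_{2k-1})$.

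It follows that $\{t>g_k:\nu(t)\ge k\}$ has measure at least $2(\alpha_{2k-1}+\beta_{2k-1})_+$. Sum over $k$ and use that the terms in \eqref{block} are non-increasing.
\end{proof}

\noindent The next lemma is a converse. It needs a remainder term, because $\Psi$ ignores multiples of $Id$.

\begin{lemma}\label{detlow}
Put $\Psi^*(W):=\Psi(W)\vee\Psi(-W)$ and $w_k:=|W[r+1-k,r+1-k]|+|W[r+k,r+k]|$. Then
\[
\int_0^\infty n(t)\wedge N(A_tWA_t,8)\,dt\le2\Psi^*(W)+\sum_{k\le r}(w_k-g_k)_+ .
\]
\end{lemma}
\begin{proof}
Let $\theta_1\ge\theta_2\ge\dots$ be the eigenvalues of $W/8-D$. By Sylvester's law of inertia, $A_tWA_t$ has $N^+(t):=\#\{k:\theta_k>t\}$ eigenvalues above $8$. So there is a projection $P$ of some rank $m\le r$ with
\begin{align}\label{Nplus}
\int_0^\infty n\wedge N^+\,dt=\sum_{k\le r}(\theta_k-g_k)_+=\ip{W/8-D}{P}-\sum_{k\le m}g_k .
\end{align}
Call $\Delta$ admissible if $0\preceq\pi+\Delta\preceq Id$. Since $P\preceq2P^d$, both
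\[
\Delta_1:=-\pi P\pi\qquad\text{and}\qquad\Delta_2:=P/2-\pi P\pi
\]
are admissible. They satisfy $|\tr\Delta_i|\le m$ and $\ell(\Delta_i)\le\ip DP$.

Choose $\Delta_i'$ with $\tr(\Delta_i+\Delta'_i)=0$ as a multiple, with factor in $[0,1]$, of $-\sum_{k\le m}u_{r+1-k}u_{r+1-k}^T$ or of $\sum_{k\le m}u_{r+k}u_{r+k}^T$. Then $\Delta_i'$ is admissible, so $\pi+(\Delta_i+\Delta_i')/2$ competes in the definition of $\Psi(\pm W)$. This gives
\[
|\ip W{\Delta_i}|\le2\Psi^*(W)+\ell(\Delta_i)+\ell(\Delta_i')+|\ip W{\Delta_i'}|\le2\Psi^*(W)+\ip DP+\sum_{k\le m}(g_k+w_k).
\]
As $P=2\Delta_2-2\Delta_1$, the right side of \eqref{Nplus} is at most $\Psi^*(W)+\frac12\sum_k(w_k-g_k)_+$. Add the same bound for $-W$.
\end{proof}

\section{Singular value counts for sums of independent matrices}

We start with a weighted Ihara--Bass argument. Let $x_k,y_k$, $k\le p$, be unit vectors, and let $T=\diag(\tau_k)$ with $\tau_k\in(-1,1)$. Let $G^x$ and $G^y$ be the Gram matrices of $(x_k)$ and $(y_k)$ with their diagonals replaced by zero. Put
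\[
f(z):=\det(Id+z^2TG^yTG^x).
\]

\begin{lemma}\label{IB}
If $f$ has no zero with $|z|\le1$, then
\[
\dil\Big(\sum_k\frac{\tau_k}{1-\tau_k^2}x_ky_k^T\Big)\preceq Id+\sum_k\frac{\tau_k^2}{1-\tau_k^2}\big(x_kx_k^T\oplus y_ky_k^T\big).
\]
\end{lemma}
\begin{proof}
Replace $\tau_k$ by $\theta_k:=t\tau_k$, $t\in[0,1]$. The right side minus the left side equals $Id$ at $t=0$. By continuity it suffices to show that this difference is never singular. Suppose $(u,w)\ne0$ lies in its kernel. Then $u=\sum_k\alpha_kx_k$ and $w=\sum_k\beta_ky_k$, where
\[
\alpha_k:=\frac{\theta_k\ip{y_k}w-\theta_k^2\ip{x_k}u}{1-\theta_k^2},\qquad
\beta_k:=\frac{\theta_k\ip{x_k}u-\theta_k^2\ip{y_k}w}{1-\theta_k^2}.
\]
From $(G^x\alpha)_k=\ip{x_k}u-\alpha_k$ we get $\beta=tTG^x\alpha$, and similarly $\alpha=tTG^y\beta$. Hence $\alpha\neq0$ and $\alpha=t^2TG^yTG^x\alpha$. This means $f(\mathrm it)=0$, a contradiction.
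\end{proof}

\noindent We now turn to the setting of Theorem \ref{op}. By scaling, $s=1$. By padding with zeros, the matrices are $M\times M$. By symmetry we may write $Y_k=\eps_k\rho_kx_ky_k^T$, with independent triples $(\rho_k,x_k,y_k)$ consisting of a number $\rho_k\ge0$ and two unit vectors. Define $\tau_k\in(-1,1)$ by
\[
\tau_k/(1-\tau_k^2)=\eps_k\rho_k .
\]
Then $\tau_k^2\le\tau_k^2/(1-\tau_k^2)\le\rho_k^2$. By Lemma \ref{IB}, $\dil(S)\preceq Id+V$ holds unless $f$ has a zero in the closed unit disc.

Next we write $f$ in terms of a product of independent operators. Let $\mathcal F$ be the exterior algebra of $\mathbb C^M\oplus\mathbb C^M$ with its usual inner product. In $\mathcal F$ and its tensor powers, $\Omega$ denotes the unit vector of degree zero, and $\langle O\rangle:=\ip\Omega{O\Omega}$. For $x\in\R^M$ let $a(x)^*$ and $b(x)^*$ be exterior multiplication by $(x,0)$ and $(0,x)$. These operators have norm $|x|$, and
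\[
a(x)a(x')^*+a(x')^*a(x)=b(x)b(x')^*+b(x')^*b(x)=\ip x{x'} .
\]
All other pairs anticommute. For a unit vector $x$ put
\[
\psi(x):=a(x)+b(x)^*,\qquad\bar\psi(x):=a(x)^*-b(x),\qquad\chi(x):=\psi(x)\bar\psi(x)-1 .
\]
All operators $\psi(x),\bar\psi(x')$ anticommute with each other. We have $\langle\psi(x)\bar\psi(x')\rangle=\ip x{x'}$, while products of two $\psi$'s or two $\bar\psi$'s have $\langle\cdot\rangle=0$. In
\begin{align}\label{normal}
\chi=-a^*a-ab+b^*a^*-b^*b
\end{align}
every starred factor stands to the left of every unstarred one.

For $I,J\subset\{1,\dots,p\}$ let $o_k$ be $1$, $\psi$, $\bar\psi$ or $\chi$ according as $k$ lies in neither set, only in $I$, only in $J$, or in both. Then $\langle o_1(x_1)\cdots o_p(x_p)\rangle$ vanishes unless $|I|=|J|$. In that case it equals $\pm\det G^x_{IJ}$, with a sign depending only on $(I,J)$. Indeed, with $\psi\bar\psi$ in place of $\chi$, Wick's formula gives the expansion of $\pm\det(\ip{x_i}{x_j})_{i\in I,j\in J}$ over bijections $I\to J$. Subtracting $1$ for each $k\in I\cap J$ removes, by inclusion and exclusion, the bijections that have a fixed point.

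The same sign occurs for the vectors $y_k$. So the Cauchy--Binet formula yields
\begin{align}\label{vac}
f(z)=\sum_{|I|=|J|}\det G^x_{IJ}\det G^y_{IJ}\prod_{i\in I}z\tau_i\prod_{j\in J}z\tau_j=\Big\langle\prod_k\big(1+z\tau_k\mathsf P_k+z^2\tau_k^2\mathsf Q_k\big)\Big\rangle,
\end{align}
where
\[
\mathsf P_k:=\psi(x_k)\otimes\psi(y_k)+\bar\psi(x_k)\otimes\bar\psi(y_k),\qquad\mathsf Q_k:=\chi(x_k)\otimes\chi(y_k).
\]
All the operators $\mathsf P_k,\mathsf Q_l$ commute, whatever the values of the vectors.

The second moment of $f$ is computed on $\mathcal F^{\otimes4}$, where we have eight \emph{letters}. The $x$-letters are $a(x_k)$ and $b(x_k)$ acting on the first or third factor. The $y$-letters are $a(y_k)$ and $b(y_k)$ acting on the second or fourth factor. Different letters, and their adjoints, commute or anticommute. For a set $\cA$ of letters, $O_{\cA}$ is their product in a fixed order. We abbreviate $\sum_k\E[\rho_k^2\,\cdot\,]$ by $\int\cdot\dm$ and drop the index $k$. Thus
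\[
\Big\|\int xx^T\dm\Big\|=v_1,\qquad\Big\|\int yy^T\dm\Big\|=v_2,\qquad\iint\ip x{x'}^2\ip y{y'}^2\dm\dm=\E\ip S{S'}^2 .
\]

\begin{lemma}\label{fock}
Suppose the word $O_{\cA}^*O_{\cB}$ contains at least two $x$-letters and at least two $y$-letters, counted with multiplicity. Let $\mathsf K:=\int c\,O_{\cA}^*O_{\cB}\dm$, where $c$ is a complex function with $|c|\le1$. Then $\|\mathsf K\Phi\|\lesssim\kappa(m+1)$ for every unit vector $\Phi$ of total degree at most $m$.
\end{lemma}
\begin{proof}
The operator $\sum_ia(e_i)^*a(e_i)$ is bounded by the degree, and the same holds for $b$. The letters are contractions. Hence for every set $\cT$ of letters
\begin{align}\label{number}
\int\|O_{\cT}\Phi\|^2\dm\le\begin{cases}v_1m&\text{if $\cT$ contains an $x$-letter,}\\v_2m&\text{if $\cT$ contains a $y$-letter.}\end{cases}
\end{align}
If $\cA$ and $\cB$ are both non-empty, one of them contains an $x$-letter and the other a $y$-letter. For unit vectors $\Phi'$ of degree at most $m+8$, the Cauchy--Schwarz inequality then gives
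\[
|\ip{\Phi'}{\mathsf K\Phi}|\le\int\|O_{\cA}\Phi'\|\,\|O_{\cB}\Phi\|\dm\le\sqrt{v_1v_2}\,(m+8).
\]

Now let $\cB=\emptyset$. Write $\xi_e\in\{x,y\}$ for the argument of a letter $e$, and mark a second point of integration by primes. The anticommutation relations give $O'_{\cA}O_{\cA}^*=\prod_{e\in\cA}(\ip{\xi_e}{\xi_e'}-e^*e')$. Expanding the product, we obtain
\[
\|\mathsf K\Phi\|^2=\sum_{\cT\subset\cA}(-1)^{|\cT|}\Big\|\int\bar c\;\xi_{\cA\setminus\cT}\otimes O_{\cT}\Phi\dm\Big\|^2,\qquad\xi_{\cA\setminus\cT}:=\bigotimes_{e\in\cA\setminus\cT}\xi_e .
\]
For $\cT=\cA$ the squared norm is $\|\mathsf K^*\Phi\|^2$. For $\cT=\emptyset$ it is at most $\E\ip S{S'}^2$. For any other $\cT$ it is at most
\[
\Big\|\int\xi_{\cA\setminus\cT}\,\xi_{\cA\setminus\cT}^T\dm\Big\|\int\|O_{\cT}\Phi\|^2\dm\le v_1v_2m .
\]
Here we used that one of the sets $\cT$, $\cA\setminus\cT$ contains an $x$-letter and the other a $y$-letter. We also used \eqref{number}, and the fact that $\xi\xi^T\preceq xx^T\otimes Id$ for a tensor product $\xi$ of unit vectors with a factor $x$.

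Let $\varphi(m)$ be the squared norm of $\mathsf K$ on vectors of degree at most $m$, with $\varphi(-1):=0$. Since $\mathsf K^*$ lowers the degree, $\|\mathsf K^*\Phi\|^2\le\varphi(m-1)$. Therefore
\[
\varphi(m)\le\varphi(m-1)+2^8\kappa^2(m+1),
\]
which gives $\varphi(m)\le2^8\kappa^2(m+1)^2$. The case $\cA=\emptyset$ follows by taking adjoints.
\end{proof}

\begin{proof}[Proof of Theorem \ref{op}]
Let $|z|^2=2$. We have $|f(z)|^2=f(z)f(\bar z)$. By \eqref{vac}, independence and symmetry, $\E|f(z)|^2=\langle\prod_k(1+\mathsf F_k)\rangle$ with the commuting operators
\[
\mathsf F_k:=\E\big[\tau_k^2\big(2\,\mathsf P_k\otimes\mathsf P_k+z^2\,\mathsf Q_k\otimes1+\bar z^2\,1\otimes\mathsf Q_k+4\tau_k^2\,\mathsf Q_k\otimes\mathsf Q_k\big)\big].
\]
Let $\omega_k:=2e^{\mathrm i\vartheta_k}$, where the $\vartheta_k$ are independent with density $(1+\cos\vartheta)/(2\pi)$ on $[0,2\pi]$. Then $\E\omega_k=1$ and $\E\omega_k^j=0$ for $j\ge2$. Consequently
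\[
\prod_k(1+\mathsf F_k)=\E_\omega\exp(\mathsf F),\qquad\mathsf F:=\sum_k\omega_k\mathsf F_k .
\]
By \eqref{normal} and $\tau_k^2\le\rho_k^2\wedge1$, the operator $\mathsf F/8$ is a sum of a bounded number of operators as in Lemma \ref{fock}. In particular $\langle\mathsf F\rangle=0$. As $\mathsf F$ raises the degree by at most $8$, the lemma gives $\|\mathsf F^j\Omega\|\le(K\kappa)^jj!$ with an absolute constant $K$. We may assume $K\kappa\le1/2$, since otherwise there is nothing to prove. Then
\[
\E|f(z)|^2-1\le\sum_{j\ge2}(K\kappa)^j\le2K^2\kappa^2 .
\]
Write $f(z)=1+\sum_{j\ge1}f_jz^j$. Averaging over the circle $|z|^2=2$ gives $\E\sum_{j\ge1}2^j|f_j|^2\le2K^2\kappa^2$. If $f$ has a zero in the closed unit disc, then $1\le(\sum_j|f_j|)^2\le\sum_j2^j|f_j|^2$. Markov's inequality completes the proof.
\end{proof}

\noindent By the min-max principle, Theorem \ref{op} implies
\begin{align}\label{countop}
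\P\big(N(S,2s)>N(V,s^2)\big)\lesssim\kappa^2/s^4 .
\end{align}
Integrating over $s$ and using $\|V\|\le\|\E V\|+\hs{V-\E V}$, we get
\[
\E\|S\|^2\lesssim\E\|V\|+\kappa\lesssim v_1+v_2+\big(\E\ip S{S'}^2\big)^{1/2}+\Big(\sum_k\E\|Y_k\|^4\Big)^{1/2}.
\]
If the $Y_k$ are the entries of a matrix, this is, after symmetrization, the theorem of Lata\l a (2005) behind Theorem 1. For products of a deterministic and a random matrix it gives the bound of Vershynin (2011) with $4$ instead of $4+\eps$ moments.

We also need a converse of \eqref{countop}. It cannot hold conditionally on the moduli of the summands: one row with many large entries has rank one, but creates many large column norms. The proof below reveals the summands one at a time and shows that such configurations are negligible on average.

\begin{proposition}\label{conv}
Let $W_1,\dots,W_p$ be independent symmetric matrices of rank at most two with $\|\sum_k\E W_k^2\|\le2^{-12}$. Put $\beta:=\#\{k:\|W_k\|>1\}$. Then for every integer $n\ge0$
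\[
\E[n\wedge\beta]+\E\Big[n\wedge N\Big(\sum_kW_k^2,4\Big)\Big]\lesssim\mathcal N:=\E\Big[n\wedge N\Big(\sum_k\eps_kW_k,\frac14\Big)\Big].
\]
\end{proposition}
\begin{proof}
Let $n\ge1$. We use the following scheme twice. Let $\{0\}=F_0\subset F_1\subset\dots\subset F_p$ be subspaces such that $F_k$ depends only on $W_1,\dots,W_k$. Let $P_k$ project onto $F_k^\perp$, and put
\[
\tilde W_k:=P_{k-1}W_kP_{k-1},\qquad\eta:=\sum_k\hs{W_k-\tilde W_k}^2 .
\]
By independence, and because the subspaces increase,
\begin{align}\label{eta}
\E\eta\le2\,\E\sum_k\ip{Id-P_{k-1}}{\E W_k^2}\le2\,\E\Big\langle Id-P_p,\sum_k\E W_k^2\Big\rangle\le2^{-11}\,\E\dim F_p .
\end{align}
Let $I$ be a set of indices determined by $(W_k)$, and put $\tilde W:=\sum_{k\in I}\eps_k\tilde W_k$. The sum $\sum_{k\in I}\eps_kW_k$ is the average of two matrices distributed as $\sum_k\eps_kW_k$. So \eqref{count} gives
\begin{align}\label{transfer}
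\E[n\wedge N(\tilde W,1/2)]\le2\mathcal N+16\,\E\eta .
\end{align}

\emph{Large summands.} Let $I$ consist of the first $q:=n\wedge\beta$ indices with $\|W_k\|>1$. Let $F_k$ be spanned by the ranges of the $W_l$ with $l\in I$, $l\le k$. Then $\dim F_p\le2q$. The matrices $\tilde W_k$, $k\in I$, have mutually orthogonal ranges, and at most $4\eta$ of them have norm at most $1/2$. Hence $n\wedge N(\tilde W,1/2)\ge q-4\eta$. Now \eqref{eta} and \eqref{transfer} yield $\E[n\wedge\beta]\lesssim\mathcal N$.

\emph{Small summands.} Let $I_k:=\{l\le k:\|W_l\|\le1\}$. Recursively, let $F_k$ be the spectral subspace of $U_k:=\sum_{l\in I_k}\tilde W_l^2$ for the eigenvalues above $1$. Stop at the first index $k^*$ with $\dim F_{k^*}\ge n$, or at $k^*=p$ if there is none. Keep $F_k=F_{k^*}$ afterwards, and put $I:=I_{k^*}$ and $q:=n\wedge\dim F_p$.

The matrix $\tilde W_k$ vanishes on $F_{k-1}$, and $U_{k-1}\preceq Id$ on $F_{k-1}^\perp$. By induction the subspaces increase, their dimension grows by at most two in each step, and $\|U_k\|\le2$. In particular $\dim F_p\le2q$.

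Let $R$ project onto a $q$-dimensional subspace of $F_p$. By the definition of $F_p$ and by \eqref{four},
\[
\E_\eps\hs{\tilde WR}^2\ge q,\qquad\E_\eps\|\tilde WR\|_{S_4}^4\le\E_\eps\tr(R\tilde W^4)\le12q .
\]
With $N':=N(\tilde WR,1/2)\le n\wedge N(\tilde W,1/2)$ we have $\hs{\tilde WR}^2\le q/4+\sqrt{N'}\,\|\tilde WR\|_{S_4}^2$. The Cauchy--Schwarz inequality gives $\E_\eps N'\ge3q/64$. By \eqref{eta}, $16\,\E\eta\le\E q/64$. So \eqref{transfer} implies $\E q+\E\eta\lesssim\mathcal N$.

Finally,
\[
n\wedge N\Big(\sum_{k\in I_p}W_k^2,4\Big)\le q+\eta .
\]
This is trivial if $q=n$. Otherwise $I=I_p$, and it follows from \eqref{count} applied to the block rows $(W_k)_{k\in I}$ and $(\tilde W_k)_{k\in I}$. The large summands add to $\sum_{k\in I_p}W_k^2$ a matrix of rank at most $2\beta$, and the proof is complete.
\end{proof}

\section{Proof of Theorem \ref{main}}

The matrix $S_t:=A_tEB_t$ is the sum of the independent rank-one matrices $Y_{ij}:=E_{ij}A_te_ie_j^TB_t$. The associated matrix $V$ of Theorem \ref{op} is $V_t$. Its parameters satisfy
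\begin{align}\label{v12}
v_1=\sigma^2\|A_t\|^2\tr B_t^2\le\gamma(t),\qquad v_2=\sigma^2\|B_t\|^2\tr A_t^2\le\frac{\sigma^2}t\sum_j\frac{2t+\mu}{d_j+t}\le2\gamma(t),
\end{align}
because $\|B_t\|^2\le2+\mu/t$ and $\mu\le\lambda_j^2+d_j$. Also $\E\ip{S_t}{S_t'}^2=\sigma^4\tr A_t^4\,\tr B_t^4\le v_1v_2$.

Until Step 4 we assume that $E_{11}$ is symmetric. Then \eqref{countop} gives
\begin{align}\label{SV}
\E[n(t)\wedge N(S_t,2s)]-\E[n(t)\wedge N(V_t,s^2)]\lesssim s^{-4}n(t)\gamma(t)^2 .
\end{align}

\medskip\noindent\emph{Step 1: the upper bound.} By $Q\preceq2Q^d$, \eqref{mono} and convexity,
\[
Z\le\tfrac12\Psi(2L^o)+\tfrac12\Psi\big((2L+4Q)^d\big)+\ip Q\pi .
\]
The last term has expectation $\sigma^2rM$. By Lemmas \ref{absorb} and \ref{detup}(i), $\E\Psi(2L^o)\lesssim\Gamma$.

For $f=A_tg$ we have $\ip f{(D+t)f}=|g|^2$ and $|S_t^Tg|^2=|E^Tf|^2+|A_tCE^Tf|^2$. Hence
\[
|\ip f{(2L+4Q)f}|\le4|g|\,|S_t^Tg|+4|S_t^Tg|^2 .
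\]
The right side is at most $|g|^2/4$ if $|S_t^Tg|\le|g|/20$. So Lemma \ref{detup}(ii) applies with $\nu(t)=N(S_t,1/20)$. We bound the integral over $(0,t_0)$ by Lemma \ref{absorb}, and the rest by \eqref{SV} and Lemma \ref{absorb}. This gives $\E Z\lesssim\Gamma+H(1/1600)$.

\medskip\noindent\emph{Step 2: the bound on $H$.} By \eqref{mono}, $\Psi(-Q)\le\ip Q\pi$. Convexity gives
\[
2\Psi(Q)\le\Psi(L+Q)+\Psi(-L+Q),\qquad2\Psi(\pm L/2)\le\Psi(\pm L+Q)+\Psi(-Q).
\]
Since $-E$ has the same law as $E$,
\begin{align}\label{split}
\E\Psi^*(Q)+\E\Psi^*(L/2)\lesssim\E Z+\sigma^2rM .
\end{align}
We apply Lemma \ref{detlow} to these two matrices. For $W=Q$ we have $\E w_k=2\sigma^2M$. For $W=L/2$ we have $\E w_k^2\le4\sigma^2\lambda_{r+1-k}^2$, and we use
\[
(w_k-g_k)_+\le\frac{w_k^2}{g_k+t_0}+t_0\mathbf 1_{\{g_k<t_0\}} .
\]
In both cases the expected remainder is $\lesssim\Gamma$. As $N(A_tE,16)\le N(A_tQA_t,8)$, we obtain
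\begin{align}\label{felt}
\int_0^\infty\E\big[n\wedge N(A_tE,16)+n\wedge N(A_tLA_t,16)\big]\,dt\lesssim\E Z+\Gamma .
\end{align}

It remains to pass to $V_t$. Fix $t\ge8t_0$, so that $\gamma(t)\le1/8$. Put $a_i:=A_te_i$, $b_j:=A_tCe_j$ and
\[
W'_{ij}:=E_{ij}\dil(a_ie_j^T),\qquad W''_{ij}:=E_{ij}(a_ib_j^T+b_ja_i^T).
\]
These matrices sum to $\dil(A_tE)$ and $A_tLA_t$, respectively. With $\Lambda:=\diag_j(\sum_iE_{ij}^2|a_i|^2)$, define
\[
V':=\sum_{i,j}(W_{ij}')^2=\sum_{i,j}E_{ij}^2a_ia_i^T\oplus\Lambda,\qquad V'':=\sum_{i,j}E_{ij}^2\big(|b_j|^2a_ia_i^T+|a_i|^2b_jb_j^T\big).
\]
The first block of $V_t$ is $\sum_{i,j}E_{ij}^2(1+|b_j|^2)a_ia_i^T$. The second block has the eigenvalues of $\Lambda+\Lambda^{1/2}C^TA_t^2C\Lambda^{1/2}$, and the latter summand has the eigenvalues of $\sum_j\Lambda_{jj}b_jb_j^T\preceq V''$. Thus
\begin{align}\label{VVV}
N(V_t,2s)\le N(V',s)+2N(V'',s).
\end{align}
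The $(i,j)$ summand of $V''$ equals $(W''_{ij})^2-E_{ij}\ip{a_i}{b_j}W_{ij}''$. If $\Pi_{ij}$ projects onto the span of $a_i$ and $b_j$, it follows that
\[
V''\preceq2\sum_{i,j}(W_{ij}'')^2+R,\qquad R:=\frac14\sum_{i,j}E_{ij}^2\ip{a_i}{b_j}^2\,\Pi_{ij}.
\]
Here $\E\tr R\le\sigma^2\hs{A_t^2C}^2=|h'(t)|$. Together with \eqref{VVV} this gives
\[
N(V_t,2^{17})\le N\Big(\sum_{i,j}(W'_{ij})^2,2^{14}\Big)+2N\Big(\sum_{i,j}(W''_{ij})^2,2^{14}\Big)+2\tr R .
\]
We have $\sum_{i,j}(W''_{ij})^2\preceq2V''$. By \eqref{v12}, $\|\E V'\|$ and $\|\E V''\|$ are at most $v_1+v_2\le3/8$. So Proposition \ref{conv} applies to $(W'_{ij}/64)$ and to $(W''_{ij}/64)$. It yields
\[
\E[n\wedge N(V_t,2^{17})]\lesssim\E\big[n\wedge N(A_tE,16)+n\wedge N(A_tLA_t,16)\big]+\mathbf 1_{\{n\ge1\}}|h'| .
\]
By \eqref{felt} and Lemma \ref{absorb}, $H(2^{17})\lesssim\E Z+\Gamma$.

\medskip\noindent\emph{Step 3: the bound on $\Gamma$.} Write $E_{ij}=\eps_{ij}|E_{ij}|$ and $\eps=(\eps_{ij})$. Let $\bar X,\bar L,\bar Q,\bar Z$ be the objects belonging to the noise $\delta\sigma\eps$. Up to a multiple of $Id$, the conditional expectation of $L+Q$ given $\eps$ is $\bar L+\bar Q$. So $\E Z\ge\E\bar Z$ by Jensen's inequality.

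We first show that
\begin{align}\label{base}
\E\bar Z\gtrsim\delta^2\sigma^2rM .
\end{align}
For this we may assume $\delta\sigma=1$. Let $R$ project onto the range of $\bar X^T\pi$, which has dimension at most $r$. Then
\[
\bar Z\ge\hs{\bar XR}^2-\hs{\pi\bar X}^2=\hs{\pi^\perp\bar XR}^2 .
\]
The matrix $J:=\bar X^T\sum_{i\le r}(\lambda_i^2+M)^{-1/2}u_iu_i^T$ satisfies $RJ=J$ and $\|J\|\le1+\|\eps\|/\sqrt M$. Hence $\zeta:=\hs{\pi^\perp\bar XJ}\le\bar Z^{1/2}\|J\|$. Since $\E\|\eps\|^2\lesssim M$, we get $(\E\zeta)^2\lesssim\E\bar Z$. For $i\le r<j$,
\[
\E(u_j^T\bar X\bar X^Tu_i)^2=\lambda_i^2+\lambda_j^2+M\Big(1-2\sum_l(u_i)_l^2(u_j)_l^2\Big).
\]
Summation gives $\E\zeta^2\ge r(M-r-2)\ge rM/6$. The entries of $\pi^\perp\bar XJ$ are polynomials of degree two in the signs, so $\E\zeta^4\le81(\E\zeta^2)^2$ by Bonami's inequality. By H\"older's inequality $(\E\zeta)^2\gtrsim\E\zeta^2$, and \eqref{base} follows.

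For the other part of $\Gamma$ put $W:=\bar L/2$. Define the $r\times(M-r)$ matrix $T$ by
\[
T_{ij}:=\frac{W[i,j]}{d_i+d_j+t_0},\qquad i\le r<j,
\]
and let $Y:=\dil(T)$. We work in the basis $(u_i)$. Let $\pi+\Delta$ be the projection onto the graph of $T^T$. With $\varphi(x):=x/(1+x)$, the diagonal blocks of $\Delta$ are $-\varphi(TT^T)$ and $\varphi(T^TT)$. Its upper right block is $(Id+TT^T)^{-1}T$. Therefore
\[
\ip{W^o}\Delta=2\ip{D+t_0/2}{\varphi(Y^2)},\qquad\ell(\Delta)=\ip D{\varphi(Y^2)} .
\]
The term $\ip{W^d}\Delta$ is odd in $\eps$. Hence $\E\Psi(W)\ge\ip{D+t_0/2}{\E\varphi(Y^2)}$.

The entries of $T$ are uncorrelated. Using $\lambda_j^2\le\lambda_i^2=\lambda_j^2+d_i+d_j$, we find
\[
\E T_{ij}^2\le\frac{\sigma^2}{2t_0}\min\Big(\frac{\lambda_i^2}{d_i+t_0},\,1+\frac{\lambda_j^2}{d_j+t_0}\Big).
\]
So $\|\E Y^2\|\le h(t_0)/(2t_0)=1/2$. From $\varphi(x)\ge x/4-x^2/16$ and \eqref{four} we get $\E\varphi(Y^2)\succeq\E Y^2/8$. Thus
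\[
\E\Psi(\bar L/2)\ge\frac18\sum_{i\le r<j}\frac{\E W[i,j]^2}{d_i+d_j+t_0}\ge\frac{\delta^2}{32}\big(\Gamma-\sigma^2rM\big).
\]
Combining this with \eqref{base}, and with \eqref{split} for the noise $\delta\sigma\eps$, gives $\delta^2\Gamma\lesssim\E\bar Z\le\E Z$.

\medskip\noindent\emph{Step 4: general centered entries.} The function $\Phi(E):=\hs{\hat\pi_rX}^2-\hs{\pi C}^2$ is convex in $E$ and has expectation $\E Z+\sigma^2rM$. With $E^\eps:=(\eps_{ij}E_{ij})$, symmetrization gives
\[
\E\Phi(E)\le\E\Phi(2E^\eps),\qquad2\,\E\Phi(E^\eps/2)\le\E\Phi(E)+\E\Phi(-E).
\]
The matrix $V_t$ depends only on the squared entries. Doubling the noise multiplies $V_t$ by $4$. It multiplies $\Gamma$ by at most $4$, because $t_0$ increases with $\sigma$. This proves the theorem, and the remark on non-symmetric entries that follows it, with $s_1=1/6400$ and $s_2=2^{19}$.\qed

\medskip
We close this section by comparing with Theorem 1. For $t\ge4t_0/s_1$ we have $\|\E V_t\|\le s_1/2$ by \eqref{v12}. So \eqref{count} gives
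\begin{align}\label{var}
\E N(V_t,s_1)\lesssim\E\hs{V_t-\E V_t}^2\le2\sum_{i,j}\E\|Y_{ij}\|^4 .
\end{align}
Under a fourth moment the last sum is at most $\varsigma^4\tr A_t^4\,\tr B_t^4\le2(\varsigma/\sigma)^4\gamma(t)^2$. Lemma \ref{absorb} then yields $\E Z\lesssim(\varsigma/\sigma)^4\Gamma$. Moreover, $\Gamma$ is at most a constant times the bound of Theorem 1, as one sees by applying Theorems 1 and \ref{main}(ii) to the noise $\sigma\eps$. So for bounded kurtosis our upper bound is never of larger order than Jurczak's.

\section{Application: Noise with polynomial tails}

For distributions such as Student's $t$ with three degrees of freedom, the expectation in $H$ can be evaluated. The singular vectors of $C$ then enter only through the diagonals of $A_t^2$ and $B_t^2$.

\begin{corollary}\label{tails}
Let $E_{11}$ be symmetric with $\sigma=1$. Suppose that for some $\alpha\in(2,4)$ and $c_1,c_2>0$
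\[
c_1x^{-\alpha}\le\P(|E_{11}|>x)\le c_2x^{-\alpha}\qquad\text{for all }x\ge1 .
\]
Then, for every $C$ and every $r\le M/2$,
\begin{align}
\E Z\sim\Gamma+\int_0^\infty n(t)\wedge p(t)\,dt,\qquad p(t):=\sum_i(A_t^2)_{ii}^{\alpha/2}\,\sum_j(B_t^2)_{jj}^{\alpha/2},
\end{align}
with constants depending only on $\alpha,c_1,c_2$.
\end{corollary}
\begin{proof}
Constants may now depend on $\alpha,c_1,c_2$. Note that $\delta\ge c_1$. By Lemma \ref{absorb} it suffices to consider $t\ge Kt_0$ for a large absolute constant $K$. We have $\|Y_{ij}\|=|E_{ij}|\rho_{ij}$, where
\[
\rho_{ij}^2:=(A_t^2)_{ii}(B_t^2)_{jj}\le\gamma(t)\le1,\qquad\sum_{i,j}\rho_{ij}^\alpha=p(t).
\]

For the upper bound, the summands with $\|Y_{ij}\|>1$ contribute to $V_t$ a matrix of expected rank at most $2c_2p(t)$. To the remaining summands we apply the argument of \eqref{var}. Since $\alpha<4$,
\[
\E\big[\|Y_{ij}\|^4\mathbf 1_{\{\|Y_{ij}\|\le1\}}\big]\lesssim\rho_{ij}^\alpha .
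\]
Hence $\E N(V_t,s_1)\lesssim p(t)$, and Theorem \ref{main}(i) gives the upper bound.

For the lower bound put $K':=8\sqrt{s_2}$ and $\beta:=\#\{(i,j):\|Y_{ij}\|>K'\}$. This is a sum of independent indicators with $\E\beta\sim p(t)$ and $\E\beta^2\le\E\beta+(\E\beta)^2$. The Paley--Zygmund inequality gives $n\wedge p\lesssim\E[n\wedge\beta]$. Apply Proposition \ref{conv} to the matrices $\dil(Y_{ij})/K'$, and then \eqref{SV}. This yields
\[
n\wedge p\lesssim\E[n\wedge N(S_t,2\sqrt{s_2})]\lesssim\E[n\wedge N(V_t,s_2)]+n\gamma^2 .
\]
Integrate, and use Lemma \ref{absorb} and Theorem \ref{main}(ii).
\end{proof}

\noindent As an example, let $2r\le k\le m\le M$, where $k$ divides $m$. Split the first $m$ coordinates into $k$ blocks of equal size. Let $P$ project onto the span of the indicator vectors of the blocks, and put $C=\lambda P$. The singular values of $C$ do not depend on $m$, and $n(t)=r$ for all $t>0$. As $\lambda\to\infty$,
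\[
\frac{t_0}\lambda\to\sqrt k,\qquad\frac\Gamma\lambda\to\frac{r(k-r)}{\sqrt k},\qquad p(\lambda u)\to m^2\Big(\frac k{mu}\Big)^\alpha .
\]
For $\lambda\ge1$ we also have $p(\lambda u)\le M^2(u^{-1}+u^{-2})^{\alpha/2}$. By dominated convergence, Corollary \ref{tails} gives for all sufficiently large $\lambda$
\begin{align}
\E Z\sim\lambda\Big(r\sqrt k+r^{1-1/\alpha}\,k\,m^{2/\alpha-1}\Big).
\end{align}
For $r=1$ the bias is of order $\lambda k^{2/\alpha}$ when $m=k$, that is, when the singular vectors are coordinate vectors. It has the Gaussian order $\lambda\sqrt k$ once $m\ge k^{\alpha/(2\alpha-4)}$. Hence for these distributions no function of the singular values of $C$ alone describes the order of $\E Z$.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep2pt\small}
\item Bandeira, A. S., Kunisky, D., Nizi\'c-Nikolac, P., Pesenti, L. and Wang, R. (2026). Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.
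\item Benaych-Georges, F., Bordenave, C. and Knowles, A. (2020). Spectral radii of sparse random matrices. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56.
\item Bordenave, C., Chafa\"i, D. and Garc\'ia-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. \emph{Probab. Theory Related Fields} 182.
\item Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34.
\item Christiansen, M. R. (2024). Hilbert--Schmidt estimates for fermionic 2-body operators. \emph{Comm. Math. Phys.} 405.
\item Diaconu, S. (2022). Finite rank perturbations of heavy-tailed Wigner matrices. Preprint.
\item Jurczak, K. (2012). A universal expectation bound on empirical projections of deformed random matrices. arXiv:1209.5943.
\item Lata\l a, R. (2005). Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.} 133.
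\item Mohanty, S. and Rajaraman, A. (2025). Eigenvalue bounds for random matrices via zerofreeness. arXiv:2509.25471.
\item Rei\ss, M. and Wahl, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. \emph{Ann. Statist.} 48.
\item Rohde, A. (2012). Accuracy of empirical projections of high-dimensional Gaussian matrices. arXiv:1107.5481.
\item Seginer, Y. (2000). The expected norm of random matrices. \emph{Combin. Probab. Comput.} 9.
\item Vershynin, R. (2011). Spectral norm of products of random and deterministic matrices. \emph{Probab. Theory Related Fields} 150.
\item Vianna, G. (2026). An exact tail condition for the largest error in estimating a rank-one direction. arXiv:2609.05244.
\end{list}
\end{document}
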